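\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\qep}{QEP}
\DeclareMathOperator{\qvi}{QVI}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Int}{int}

\title{A necessary and sufficient coerciveness condition\\ for quasi-equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existence theorems for quasi-equilibrium problems on unbounded sets typically assume that the values of the constraint map meet a fixed ball, and add a coerciveness condition. We determine exactly which condition is needed. In a reflexive Banach space, the problem is solvable for every suitably continuous constraint map of this kind if and only if there is no path from the ball to infinity along which it is profitable to move straight away from some point of the ball. No monotonicity is assumed. For pseudo-monotone functions on $\R^n$, we show that all these quasi-equilibrium problems are solvable as soon as all ordinary equilibrium problems are, and that the uniform coerciveness condition of Cotrina, Hantoute and Svensson then holds automatically. We prove corresponding characterisations for quasi-variational inequalities and generalized Nash games.
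\end{abstract}

\section{Introduction}
Let $C$ be a non-empty, closed and convex subset of a real reflexive Banach space $E$, and let $f:C\times E\to\R$ be a function. The \emph{equilibrium problem} of Blum and Oettli \cite{BO} asks for a point
\begin{align}\label{EP}
x_0\in C\mbox{ with }f(x_0,y)\geq0\mbox{ for every }y\in C.
\end{align}
When the feasible set moves with the unknown according to a map $K:C\tos C$, one obtains the \emph{quasi-equilibrium problem}, which asks for a point
\begin{align}\label{QEP}
x_0\in K(x_0)\mbox{ with }f(x_0,y)\geq0\mbox{ for every }y\in K(x_0).
\end{align}
We write $\qep(f,K)$ for its solution set. Quasi-variational inequalities and generalized Nash games can be put in this form.

Two kinds of existence theorems are available. Following Cubiotti \cite{Cub}, one may take $K$ lower semi-continuous with a closed set of fixed points. Alternatively, as in Tian and Zhou \cite{TZ}, one may take $K$ upper semi-continuous and require the points that admit a feasible improvement to form an open set. If $C$ is unbounded, a condition at infinity must be added. Building on Aussel and Sultana \cite{AS}, Cotrina, Hantoute and Svensson \cite{CHS} proved theorems of both kinds in $\R^n$ under a \emph{uniform coerciveness condition}. Its first part asks all the values of $K$ to meet one ball, and its second part is a sign condition on $f$ near the boundary of that ball. Other sufficient conditions are given in \cite{CG19} and in \cite[Section 2.8]{FP}, where the ball is replaced by a bounded open set. Infinite dimensional results can be found in \cite{CG20,CHS2,KS,SV}.

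Much less is known about necessity. For a fixed constraint set and generalized monotone data, coerciveness can be equivalent to solvability \cite{BHS,BP,DH}. For moving constraints, \cite[Proposition 1]{AS} and \cite[Proposition 3.1]{CHS} show that a pseudo-monotone problem satisfies a sign condition on $K(z)$ when $z$ is a solution. This does not give the uniformity used in the existence theorems. In general, no condition at infinity can be necessary for a single pair $(f,K)$, because whether $x_0$ solves \eqref{QEP} depends only on $K(x_0)$ and $f(x_0,\cdot)$. The natural question is therefore the following. \emph{For which functions $f$ is problem \eqref{QEP} solvable whatever the constraint map, as long as its values meet a given ball?}

This paper answers the question. Let $A$ be the part of the ball that lies in $C$, and put
\begin{align}\label{Omega}
\Omega(f,A):=\{x\in C:~f(x,x+t(x-a))<0\mbox{ for some }a\in A\mbox{ and }t>0\}.
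\end{align}
Under standard convexity and continuity assumptions, Theorem \ref{main} says that the only obstruction is a path inside $\Omega(f,A)$ that joins $A$ to infinity. If there is no such path, all the problems are solvable. If there is one, solvability already fails for a continuous constraint map whose values are segments. The sufficiency rests on the continuation principle of Leray and Schauder \cite{LS}, which also underlies the method of exceptional families \cite{IBK}. The main new point is that this principle has a converse once the constraints are allowed to move. Its proof starts from Klee's device of pushing a fixed point to infinity along a ray \cite{Klee}.

Two further characterisations need separate arguments. For pseudo-monotone $f$ on $\R^n$, solvability of \eqref{EP} on every closed convex set already forces the uniform coerciveness condition for all constraint maps that meet a ball (Theorem \ref{transfer}). The closest result we know is the description, by Ernst, Th\'era and Z\u{a}linescu \cite{ETZ}, of the convex functions that attain their minimum on every closed convex set. For generalized Nash games, where a player's constraint cannot depend on that player's own strategy, we prove a player-by-player version of the path criterion (Theorem \ref{game}). It is always sufficient. It is necessary when each cost is coercive in the player's own variable and each strategy set has dimension at least five, and we show that some restriction on the dimension is unavoidable.

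Section \ref{prelim} contains the standing assumptions and the topological tools. The main results are in Section \ref{results}, and Section \ref{appl} treats quasi-variational inequalities and games.

\section{Preliminaries and basic results}\label{prelim}

The open and closed balls with centre $0$ and radius $r$ are written $B_r$ and $\overline B_r$. We put $C_r:=C\cap\overline B_r$, $\R_+:=[0,+\infty[$ and $t_+:=\max\{t,0\}$. Topological terms refer to the norm unless we say otherwise, and openness of subsets of $C$ is relative to $C$. Weak convergence is denoted by $\wto$. Each $C_r$ is weakly compact, and weak closures of its subsets are described by sequences \cite[Section 2.8]{Meg}. A single-valued map is \emph{compact} if it is continuous and sends bounded sets to relatively compact sets. It is \emph{completely continuous} if it sends weakly convergent sequences to convergent ones, with the corresponding limits. The set of fixed points of a map is denoted by $\fix$.

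A quasi-convex function $h$ is \emph{semi-strictly quasi-convex} if $h<\max\{h(x),h(y)\}$ on $]x,y[$ whenever $h(x)\neq h(y)$. A function $f:C\times E\to\R$ will be called \emph{regular} if it has the following properties.
\begin{itemize}
\item[(H1)] For each $x\in C$, $f(x,\cdot)$ is semi-strictly quasi-convex and $f(x,x)=0$.
\item[(H2)] The set $\{(x,y):~f(x,y)<0\}$ is open in $C\times E$.
\item[(H3)] If $r>0$, $x\in C_r$, $y\in C$ and $f(x,y)<0$, then there is $z\in\,]x,y]$ such that $f(x_k,z_k)<0$ for all large $k$, whenever $x_k\in C_r$, $x_k\wto x$ and $z_k\to z$.
\end{itemize}
In $\R^n$, (H3) follows from (H2). Lemma \ref{brezis} provides a large class of infinite dimensional examples. The \emph{improving points} and \emph{improving directions} at $x$ form the sets
\[
P(x):=\{y\in E:~f(x,y)<0\},\qquad D(x):=\{t(y-x):~y\in P(x),\ t>0\}.
\]

\begin{lemma}\label{cone}
Let $f$ be regular and $x\in C$.
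\begin{enumerate}
\item $D(x)$ is a convex cone, possibly empty, and $0\notin D(x)$. The graph of $D$ is open in $C\times E$.
\item If $S$ is convex and $x\in S$, then $S\cap P(x)=\emptyset$ if and only if $(S-x)\cap D(x)=\emptyset$.
\item If $D(x)\neq\emptyset$ and $f(x,y)\leq0$, then $y-x\in\overline{D(x)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (H1), $P(x)$ is convex, it does not contain $x$, and $]y,z]\subset P(x)$ whenever $f(x,y)\leq0$ and $z\in P(x)$. In particular this holds for $y=x$. Together with (H2), these facts give all the assertions.
\end{proof}

A map $K:C\tos C$ will be called \emph{admissible} if it satisfies the next two conditions.
\begin{itemize}
\item[(K1)] Its values are non-empty and convex, and also closed if $\dim E=\infty$. Moreover, $\dist(y,K(x_k))\to0$ whenever $x_k\wto x$ in $C$ and $y\in K(x)$.
\item[(K2)] The set $\fix(K)$ is weakly sequentially closed.
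\end{itemize}
In $\R^n$ these are the lower semi-continuous convex-valued maps with a closed set of fixed points, as in \cite{Cub,CHS}. In infinite dimensions they include the weakly Mosco continuous maps with non-empty, closed and convex values, as in \cite{KS}.

We use two selection theorems of Michael \cite[Theorems 3.2$''$ and 3.1$'''$]{Mic}. A lower semi-continuous map with non-empty convex values has a continuous selection if it goes from a paracompact space to a Banach space and has closed values, or if it goes from a metric space to $\R^m$.

\begin{lemma}\label{selection}
Let $Y$ be a closed subspace of $E$, let $K:C\tos Y$ satisfy (K1), and let $Q:C\tos Y$ have convex values. Suppose that for all $r>0$ and $x\in C_r$ there is $y\in K(x)$ such that $y_k\in Q(x_k)$ for all large $k$, whenever $x_k\in C_r$, $x_k\wto x$, $y_k\in K(x_k)$ and $y_k\to y$. Then there is a compact map $u:C\to Y$ with $u(x)\in K(x)\cap Q(x)$ for every $x\in C$.
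\end{lemma}
\begin{proof}
Give $C_r$ the weak topology, so that $K$ is lower semi-continuous on $C_r$. Take $x\in C_r$ and the corresponding $y$. Replacing $K(x)$ by $\{y\}$ preserves lower semi-continuity, so $K$ has a continuous selection on $C_r$ that takes the value $y$ at $x$. By hypothesis, it is a selection of $Q$ on a neighbourhood of $x$ in $C_r$. Finitely many of these neighbourhoods cover $C_r$, and a partition of unity gives a continuous selection $u_r$ of $K\cap Q$ on $C_r$. Its range is compact. It remains to put
\[
u(x):=\sum_{k\geq0}\bigl(1-\bigl|\,\|x\|-k\bigr|\bigr)_+\,u_{k+1}(x),
\]
where terms with a zero coefficient are omitted.
\end{proof}

\begin{lemma}\label{tietze}
Let $S\subset C$ be weakly sequentially closed and let $I\subset\R$ be a closed interval. Every weakly sequentially continuous function from $S$ to $I$ extends to a weakly sequentially continuous function from $C$ to $I$.
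\end{lemma}
\begin{proof}
Use Tietze's theorem in the weak topology to extend the function from $S\cap C_1$ to $C_1$, and then successively from $C_k\cup(S\cap C_{k+1})$ to $C_{k+1}$. The result is as required because weakly convergent sequences are bounded.
\end{proof}

A \emph{ray} is a continuous map $\gamma:\R_+\to C$ such that $\|\gamma(t)\|\to\infty$ as $t\to\infty$. It need not be straight. Its \emph{origin} is $\gamma(0)$.

\begin{lemma}\label{injective}
If an open set $U\subset C$ contains a ray, then it contains an injective ray with the same origin.
\end{lemma}
\begin{proof}
A sufficiently fine inscribed polygonal line is a ray in $U$, and each bounded set meets only finitely many of its segments. Cut the segments at the end points of their pairwise intersections. This yields an infinite, connected and locally finite graph whose edges meet only at vertices. By K\"onig's lemma, it contains an infinite simple path from the given origin, and this path is a ray.
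\end{proof}

The next result is the form of the Leray--Schauder principle that we need. We include a direct proof.

\begin{proposition}\label{continuation}
Let $s,w:C\to C$ be compact maps such that $s(C)$ is bounded and $\fix(w)=\emptyset$. If an open set $U\subset C$ contains
\[
\Sigma:=\{x\in C:~x\in[s(x),w(x)]\},
\]
then $U$ contains a ray whose origin is a fixed point of $s$.
\end{proposition}
\begin{proof}
For each integer $k\geq0$, the set $\{x\in\Sigma:~k\leq\|x\|\leq k+1\}$ is compact. Cover it by finitely many open balls of $C$ that are centred in it, have radius at most $1$, and lie in $U$. Let $\mathcal V$ be the family of all these balls. Its members are convex, and each bounded set meets only finitely many of them. Declare two members adjacent if they intersect. Let $\mathcal V_0$ consist of those that are connected, in this graph, to one of the finitely many members meeting the bounded set $\fix(s)\subset\Sigma$.

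Suppose that $\mathcal V_0$ is finite, and let $G$ be its union. Then $G$ is bounded and open, and it contains $\fix(s)$. The set $\Sigma\cap G$ is closed, since it is obtained from $\Sigma$ by removing the other members of $\mathcal V$. Take a continuous $\psi:C\to[0,1]$ equal to $1$ on $\Sigma\cap G$ and to $0$ outside $G$. The map $(1-\psi)s+\psi w$ is compact and has bounded range. By Schauder's theorem it has a fixed point $x$, which belongs to $\Sigma$. If $x\in G$, then $x=w(x)$. If $x\notin G$, then $x=s(x)$. Both cases are impossible.

Hence $\mathcal V_0$ is infinite. K\"onig's lemma gives distinct members $V_0,V_1,\dots$ and points $x_0\in V_0\cap\fix(s)$ and $x_j\in V_{j-1}\cap V_j$ for $j\geq1$. The polygonal line through $x_0,x_1,\dots$ is a ray in $U$.
\end{proof}

\section{Main results}\label{results}

An \emph{anchor} is a non-empty, bounded and convex set $A\subset C$ that is open in $C$, for instance a non-empty set $C\cap B_\rho$. A map $K$ is \emph{anchored at} $A$ if all its values meet $A$. The set in \eqref{Omega} can be written as
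\[
\Omega(f,A)=\{x\in C:~x-a\in D(x)\mbox{ for some }a\in A\},
\]
and it is open when $f$ is regular.

\begin{definition}
An \emph{escape ray} for $(f,A)$ is a ray contained in $\Omega(f,A)$ whose origin belongs to $A$.
\end{definition}

The ray itself need not move in an improving direction, and the point $a$ may vary along it.

\begin{theorem}\label{main}
Let $C$ be a non-empty, closed and convex subset of a reflexive Banach space $E$, let $f:C\times E\to\R$ be regular, and let $A$ be an anchor. The following statements are equivalent.
\begin{enumerate}
\item There is no escape ray for $(f,A)$.
\item $\qep(f,K)\neq\emptyset$ for every admissible map $K:C\tos C$ anchored at $A$.
\item $\qep(f,K)\neq\emptyset$ for every map of the form $K(x)=[a(x),b(x)]$, where $a:C\to A$ and $b:C\to C$ are completely continuous.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Omega:=\Omega(f,A)$. The maps in statement 3 are admissible and anchored at $A$, so 2 implies 3.

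\medskip\noindent
\emph{1 implies 2.} Let $K$ be admissible and anchored at $A$, and suppose that $\qep(f,K)=\emptyset$. Lemma \ref{selection} with $Q\equiv A$ gives a compact selection $s$ of $K$ with values in $A$. Next take $Q(x):=P(x)$ on $\fix(K)$ and $Q(x):=E$ elsewhere. The hypothesis of the lemma holds outside $\fix(K)$ by (K2). It holds at $x\in\fix(K)$ by (H3), because $K(x)$ is convex, contains $x$ and meets $P(x)$. We obtain a compact selection $w$ of $K$ such that
\[
w(x)\in P(x)\mbox{ for all }x\in\fix(K).
\]
In particular $w$ has no fixed point.

Let $x\in[s(x),w(x)]$. Then $x\in K(x)$, so $w(x)-x\in D(x)$. Either $x=s(x)\in A$, or $x-s(x)$ is a positive multiple of $w(x)-x$ and hence $x\in\Omega$. By Proposition \ref{continuation}, the open set $A\cup\Omega$ contains a ray $\gamma$ with $\gamma(0)\in A$.

The supremum $t_0$ of $\{t:~\gamma(t)\in A\}$ is finite and is not attained. Thus $\gamma(t)\in\Omega$ for $t\geq t_0$, and by openness also for $t$ slightly smaller than $t_0$. Some of the latter times satisfy $\gamma(t)\in A$. Starting $\gamma$ at one of them gives an escape ray.

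\medskip\noindent
\emph{3 implies 1.} Suppose that $\gamma$ is an escape ray. By Lemma \ref{injective} we may assume that it is injective. For each $t$, the points $a\in A$ with $\gamma(t)-a\in D(\gamma(t))$ form a non-empty convex set, and each of them has the same property at nearby times. A partition of unity on $\R_+$ therefore gives a continuous map $\alpha:\R_+\to A$ with
\[
\gamma(t)-\alpha(t)\in D(\gamma(t))\mbox{ for all }t\geq0.
\]
If $\gamma(t_k)\wto x$, then $(t_k)$ is bounded and each of its cluster points $t$ satisfies $\gamma(t)=x$. Hence $\Gamma:=\gamma(\R_+)$ is weakly sequentially closed and $\gamma^{-1}$ is weakly sequentially continuous on it. By Lemma \ref{tietze}, $\gamma^{-1}$ extends to a weakly sequentially continuous function $\sigma:C\to\R_+$. The map $s:=\alpha\circ\sigma$ is completely continuous, and $x-s(x)\in D(x)$ for $x\in\Gamma$. Consequently $\Gamma$ does not meet the set
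\[
Z:=\bigl\{x\in C:~x-s(x)\notin D(x),\mbox{ and }x\in[s(x),\gamma(t)]\mbox{ for some }t\in[0,\sigma(x)+1]\bigr\}.
\]

This set is weakly sequentially closed. Indeed, let $x_k\in Z$, with corresponding times $t_k$, and let $x_k\wto x$. Along a subsequence, $t_k\to t\leq\sigma(x)+1$ and $(x_k)$ converges in norm to a point of $[s(x),\gamma(t)]$, which must be $x$. Since the graph of $D$ is open, $x-s(x)\notin D(x)$.

By Lemma \ref{tietze}, there is a weakly sequentially continuous function $\varphi:C\to[0,2]$ equal to $0$ on $Z$ and to $2$ on $\Gamma$. Put $\lambda:=\min\{\varphi,1\}$ and
\[
a(x):=(1-\lambda(x))\gamma(0)+\lambda(x)s(x),\qquad
b(x):=\gamma\bigl((\varphi(x)-1)_+(\sigma(x)+1)\bigr).
\]
Both maps are completely continuous, and $a(C)\subset A$. Since $b(x)=\gamma(0)$ whenever $\lambda(x)<1$, we have
\[
K(x):=[a(x),b(x)]\subset[s(x),b(x)]\mbox{ for all }x\in C.
\]
Moreover $b$ has no fixed point, because its values lie in $\Gamma$ and $b(\gamma(t))=\gamma(t+1)$.

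Let $x\in K(x)$. If $x$ belonged to $Z$, then $K(x)=\{\gamma(0)\}$ and $x\in\Gamma\cap Z$, which is impossible. As $x\in[s(x),b(x)]$, the definition of $Z$ now gives $x-s(x)\in D(x)$. Since $x\neq b(x)$, the vector $b(x)-x$ is a positive multiple of $x-s(x)$, so it belongs to $(K(x)-x)\cap D(x)$. By Lemma \ref{cone}, $x$ is not a solution. Thus $\qep(f,K)=\emptyset$.
\end{proof}

\begin{remark}
Statement 1 holds if $\Omega(f,A)$ is bounded, or if it misses the relative boundary of some bounded open subset of $C$ containing $A$. Neither property is necessary, see Remark \ref{examples}. If $E=\R^n$ and $C$, $A$ and $f$ are semi-algebraic, then so is $\Omega(f,A)$, and by the curve selection lemma each of its unbounded connected components contains a ray. In that case statement 1 says that the components meeting $A$ are bounded.
\end{remark}

The same condition governs constraint maps that are not lower semi-continuous. The separation argument below is classical in this setting, compare \cite{TZ}.

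\begin{corollary}
If $E=\R^n$, the statements of Theorem \ref{main} are also equivalent to the following one: $\qep(f,K)\neq\emptyset$ whenever $K$ is upper semi-continuous with compact convex values, is anchored at $A$, and the set $N:=\{x\in C:~K(x)\cap P(x)\neq\emptyset\}$ is open in $C$.
\end{corollary}
\begin{proof}
The maps in statement 3 belong to this class. Conversely, assume statement 2, and let $K$ be a map in this class with $\qep(f,K)=\emptyset$, so that $\fix(K)\subset N$. Each $z\in C\setminus N$ has a neighbourhood $U_z$ and an affine function $\ell_z$ such that $\ell_z(x)>0>\ell_z(y)$ for all $x\in U_z$ and $y\in K(x)$. Glue these functions, and the constant $-1$ on $N$, by a partition of unity. We get a continuous function $g(x,y)$, affine in $y$, with $g(x,y)<0$ for $y\in K(x)$ and $g(x,x)>0$ for $x\notin N$. The map $K'(x):=\{y\in C:~g(x,y)\leq0\}$ contains $K$ and has closed graph. It is lower semi-continuous because $\{y\in C:~g(x,y)<0\}$ is dense in $K'(x)$. Since $\fix(K')\subset N$, we have $\qep(f,K')=\emptyset$, contrary to statement 2.
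\end{proof}

We now turn to the \emph{uniform coerciveness condition} (UCC) of \cite{CHS}. A pair $(f,K)$ satisfies it if there is $\rho>0$ with the following properties:
\begin{itemize}
\item every value of $K$ meets $B_\rho$;
\item for each $z\in\fix(K)$ there is $\rho_z\in\,]0,\rho[$ such that every $x\in K(z)$ with $\rho_z<\|x\|\leq\rho$ admits $y\in K(z)$ with $\|y\|<\|x\|$ and $f(x,y)\leq0$.
\end{itemize}
For regular functions, the existence result \cite[Theorem 3.1]{CHS} carries over to reflexive spaces by essentially the same argument.

\begin{proposition}\label{ucc}
If $f$ is regular, $K$ is admissible and $(f,K)$ satisfies the UCC, then $\qep(f,K)\neq\emptyset$.
\end{proposition}
\begin{proof}
Suppose there is no solution, and let $x\in\fix(K)\cap C_\rho$. Some $y\in K(x)\cap B_\rho$ satisfies $f(x,y)\leq0$: take $y=x$ if $\|x\|<\rho$, and use the UCC otherwise. Moving $y$ slightly towards a point of $K(x)\cap P(x)$, we may assume that $f(x,y)<0$. Note that $]x,y]\subset K(x)\cap B_\rho$. Hence Lemma \ref{selection} applies with $Q(x):=B_\rho\cap P(x)$ on $\fix(K)\cap C_\rho$ and $Q(x):=B_\rho$ elsewhere. It gives a compact self-map of $C_\rho$ without fixed points, contradicting Schauder's theorem.
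\end{proof}

Recall that $f$ is \emph{pseudo-monotone} if $f(x,y)\geq0$ implies $f(y,x)\leq0$. For such functions on $\R^n$, the UCC is exactly the right hypothesis, and it can be tested on constant constraints.

\begin{theorem}\label{transfer}
Let $f:\R^n\times\R^n\to\R$ be regular and pseudo-monotone. The following statements are equivalent.
\begin{enumerate}
\item Problem \eqref{EP} has a solution for every non-empty, closed and convex $C\subset\R^n$.
\item $\qep(f,K)\neq\emptyset$ for every such $C$ and every admissible $K:C\tos C$ whose values meet a common ball.
\item The pair $(f,K)$ satisfies the UCC for all such $C$ and $K$.
\item For every $r>0$, the set $\Omega(f,B_r)$, formed with $C=\R^n$, is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 3 implies 2 by Proposition \ref{ucc}, and 2 implies 1 by taking $K\equiv C$.

\medskip\noindent
\emph{4 implies 3.} Let the values of $K$ meet $B_r$, and choose $R\geq r$ with $\Omega(f,B_r)\subset B_R$. Given $x\in K(z)$ with $\|x\|>3R$, take $a\in K(z)\cap B_r$ and put $y:=(a+x)/2\in K(z)$. Then $R<\|y\|<\|x\|$. Since $x=y+(y-a)$ and $y\notin\Omega(f,B_r)$, we have $f(y,x)\geq0$, and so $f(x,y)\leq0$. The UCC holds with $\rho=4R$ and $\rho_z=3R$.

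\medskip\noindent
\emph{1 implies 4.} Suppose that $\|x_k\|\to\infty$ and $x_k-a_k\in D(x_k)$, with $a_k\in B_r$. By separation, there is a unit vector $q_k$ such that $\langle q_k,\cdot\rangle<0$ on the open convex cone $D(x_k)$. In particular $\langle q_k,x_k\rangle<r$. Passing to a subsequence, we may assume that
\[
q_k\to q,\qquad x_k/\|x_k\|\to d,\qquad\langle q_k,x_k\rangle\to\beta\in[-\infty,r].
\]
Let $H:=\{z:~\langle q,z\rangle>\beta\}$. If $\beta$ is finite then $\langle q,d\rangle=0$, and otherwise $H=\R^n$. In both cases $H+\R d=H$.

Fix $z\in H$. For large $k$ we have $\langle q_k,z-x_k\rangle>0$, so $z-x_k\notin\overline{D(x_k)}$. Lemma \ref{cone} gives $f(x_k,z)>0$, and pseudo-monotonicity gives $f(z,x_k)<0$. Thus $(x_k-z)/\|x_k\|\in D(z)$, and in the limit
\begin{align}\label{direction}
d\in\overline{D(z)}\mbox{ for all }z\in H.
\end{align}
Choose $z_0$ with $z_0+\overline B_1\subset H$, and put
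\[
S:=\Bigl\{z_0+u+td:~\langle u,d\rangle=0,\ \|u\|<1,\ t\geq\frac1{1-\|u\|}\Bigr\}.
\]
This is a non-empty, closed and convex subset of $H$, and $S+d\subset\Int S$. By \eqref{direction}, $(S-z)\cap D(z)\neq\emptyset$ for every $z\in S$. So the equilibrium problem on $S$ has no solution.
\end{proof}

Condition (K1) uses the weak topology for $x$ and the norm for $y$. We end this section by showing that neither topology can be used for both.

\begin{proposition}\label{sharp}
Let $E=\ell^2$ carry either its norm topology or its weak topology. There is a lower semi-continuous map $K:E\tos E$ with closed graph such that $K(0)=E$, all other values are closed half-spaces containing $0$, and $\fix(K)=\{0\}$.
\end{proposition}
\begin{proof}
For $x\neq0$ we take $K(x):=\{y:~\langle q(x),y\rangle\geq0\}$, where $\langle q(x),x\rangle<0$ and $\langle q(x),y\rangle$ is jointly continuous on $(E\setminus\{0\})\times E$. All the required properties are then clear, except for lower semi-continuity at $0$.

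For the norm topology, let $(e_n)_{n\geq1}$ be the canonical basis and $Q_n$ the projection onto the coordinates of index at least $n$. Put
\[
u(x):=\sum_{n\geq1}2^{-n}\min\bigl\{1,(\|x\|^2-\|Q_nx\|)_+,(n\|x\|-1)_+\bigr\}e_n .
\]
This map is continuous and does not vanish for $x\neq0$. Let $v:=u/\|u\|$ and $q(x):=v(x)-x$. If $n$ is the first index in the support of $v(x)$, then $\langle v(x),x\rangle\leq\|Q_nx\|<\|x\|^2$, so $\langle q(x),x\rangle<0$. Also $n>1/\|x\|$. Hence, as $x\to0$, we have $q(x)\wto0$ and $\|q(x)\|\to1$, and so $\dist(y,K(x))\to0$ for every $y$.

For the weak topology, let $(q_i)$ be a linearly independent and norm-dense sequence. The space $E\setminus\{0\}$ is regular and $\sigma$-compact, hence paracompact. Take a locally finite partition of unity $(\varphi_i)$ subordinate to its cover by the sets $\{x:~\langle q_i,x\rangle<-1\}$, and put $q:=\sum_i\varphi_iq_i$. A non-empty weakly open set $V$ contains a translate of $M^\perp$ for some finite dimensional subspace $M$. Choose $m$ such that the span of $q_1,\dots,q_m$ contains every finite combination of the $q_i$ that lies in $M$. If $x\neq0$ and $\langle q_i,x\rangle>-1$ for all $i\leq m$, then $q(x)\notin M$. Thus $\langle q(x),\cdot\rangle$ is unbounded above on $V$, and $K(x)$ meets $V$.
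\end{proof}

For these maps, problem \eqref{QEP} is solvable only if $f(0,\cdot)\geq0$ on all of $E$. It has no solution even for $f(x,y)=\langle x-e_1,y-x\rangle$, although $0\in K(x)$ for all $x$ and $f(x,0)<0$ outside the unit ball. This is relevant to the questions around a conjecture of Ricceri \cite{Ric}, where partial positive answers assume Hausdorff lower semi-continuity \cite{CY}. Ordinary lower semi-continuity, a closed graph and values with non-empty interior are not enough.

\section{Applications}\label{appl}

\subsection{Quasi-variational inequalities}

For $T:E\tos E^*$, let $\qvi(T,K)$ be the set of all $x\in\fix(K)$ such that some $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle\geq0$ for every $y\in K(x)$. A constant $K$ gives an ordinary variational inequality. Put
\[
f_T(x,y):=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle.
\]
If $T$ has non-empty, compact and convex values and $K$ has convex values, the minimax theorem gives $\qvi(T,K)=\qep(f_T,K)$.

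A single-valued map $F:E\to E^*$ is \emph{pseudo-monotone in the sense of Brezis} \cite{Bre} if $x_k\wto x$ and $\limsup\langle F(x_k),x_k-x\rangle\leq0$ imply
\[
\liminf\langle F(x_k),x_k-y\rangle\geq\langle F(x),x-y\rangle\mbox{ for all }y\in E.
\]
Every continuous map on $\R^n$ has this property. So does the sum of a continuous monotone map and a completely continuous one.

\begin{lemma}\label{brezis}
If $F$ is pseudo-monotone in the sense of Brezis and bounded on bounded sets, then $f_F$ is regular.
\end{lemma}
\begin{proof}
Properties (H1) and (H2) follow directly from the definitions. Suppose that (H3) fails for some $r$, $x$ and $y$. For a sequence $x_k\wto x$ in $C_r$, write
\[
\alpha_k:=\langle F(x_k),x_k-x\rangle,\qquad\beta_k:=\langle F(x_k),y-x\rangle.
\]
Then $|\beta_k|\leq M$ for a constant $M$ independent of the sequence. Also $\liminf\alpha_k\geq0$, by the definition applied to subsequences with $x$ in place of $y$. For each $j\geq1$, the failure of (H3) at $z=x+(y-x)/j$ gives such a sequence with $\alpha_k\leq\beta_k/j+o(1)$. It satisfies $\liminf\beta_k\geq0$ and $\limsup\alpha_k\leq M/j$. All these sequences lie in a separable subspace, whose balls are weakly metrisable. A diagonal sequence therefore satisfies $x_k\wto x$ and $\limsup\alpha_k\leq0\leq\liminf\beta_k$. But then $0\geq\liminf(\alpha_k-\beta_k)\geq\langle F(x),x-y\rangle>0$.
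\end{proof}

Theorem \ref{main} now takes an explicit form.

\begin{theorem}
Let $F:E\to E^*$ be as in Lemma \ref{brezis}, and let $r>0$. Then $\qvi(F,K)\neq\emptyset$ for every admissible $K:E\tos E$ anchored at $B_r$ if and only if the set
\[
\{x\in E:~\langle F(x),x\rangle<r\|F(x)\|\}
\]
contains no ray with origin in $B_r$.
\end{theorem}
\begin{proof}
The displayed set is $\Omega(f_F,B_r)$.
\end{proof}

A set-valued map $T$ is \emph{pseudo-monotone} (in the sense of Karamardian) if $\langle x^*,y-x\rangle\geq0$ implies $\langle y^*,y-x\rangle\geq0$, for all $x^*\in T(x)$ and $y^*\in T(y)$. It is \emph{upper sign-continuous} if $f_T(x,y)<0$ implies that $\langle z^*,y-x\rangle<0$ for some $z\in\,]x,y[$ and $z^*\in T(z)$.

\begin{theorem}\label{operators}
Let $T:\R^n\tos\R^n$ be pseudo-monotone and upper sign-continuous, with non-empty, compact and convex values. The following statements are equivalent.
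\begin{enumerate}
\item The variational inequality for $T$ is solvable on every non-empty, closed and convex set.
\item $\qvi(T,K)\neq\emptyset$ for every non-empty, closed and convex $C$ and every admissible $K:C\tos C$ whose values meet a common ball.
\item For every $r>0$ there is $R$ such that $\langle x^*,x\rangle\geq r\|x^*\|$ whenever $\|x\|\geq R$ and $x^*\in T(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $f_T$ is pseudo-monotone and satisfies (H1). To check (H2), let $f_T(x,y)<0$. Choose $y_1,\dots,y_n$ with $f_T(x,y_i)<0$ such that the vectors $y_i-x$ form a basis in which $y-x$ has positive coordinates. By upper sign-continuity, there are $z_i\in\,]x,y_i[$ and $z_i^*\in T(z_i)$ with $\langle z_i^*,x-z_i\rangle>0$. For $(x',y')$ near $(x,y)$, we still have $\langle z_i^*,x'-z_i\rangle>0$, so $f_T(x',z_i)<0$ by pseudo-monotonicity. Moreover $y'-x'$ is a positive combination of the vectors $z_i-x'$. Hence $f_T(x',y')<0$.

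By Theorem \ref{transfer}, it remains to see that statement 3 holds if and only if every $\Omega(f_T,B_r)$ is bounded. The direct implication is clear. Conversely, if $\langle x^*,x\rangle<r\|x^*\|$ for some $x^*\in T(x)$, then $\langle x^*,x-a\rangle<0$ for some $a\in B_r$. By pseudo-monotonicity $f_T((a+x)/2,x)<0$, so $(a+x)/2\in\Omega(f_T,B_r)$. This bounds $x$.
\end{proof}

\begin{remark}\label{examples}
Three examples show that escape rays cannot be dispensed with outside the setting of Theorem \ref{operators}.
\begin{enumerate}
\item \emph{The UCC is not necessary in general.} Let $U\subset\R^2$ be the union of the disjoint sectors $\{0<\|x\|<k,\ 1/(k+1)<\arg x<1/k\}$, $k\geq1$, and let $F(x):=-\dist(x,\R^2\setminus U)\,x$. For every $r$ we have $\Omega(f_F,B_r)=U$. This set contains no ray, so all the problems are solvable. Yet $U$ meets the boundary of every bounded neighbourhood of $0$, and $f_F(x,y)>0$ whenever $x\in U$ and $\|y\|<\|x\|$. So the UCC fails for $K\equiv\R^2$.

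\item \emph{Proper quasi-monotonicity is not enough for Theorem \ref{operators}.} On $\R^2$, let $F(x):=-(1-|x_1-x_2^2|)_+\,e_1$. Whenever $x$ is in the convex hull of finitely many points $z$, one of them satisfies $f_F(z,x)\leq0$, namely one with the smallest first coordinate. Thus $F$ is properly quasi-monotone. Every half-line contains a zero of $F$, so the variational inequality is solvable on all unbounded closed convex sets, as it is on compact ones. However, $t\mapsto(t^2,t)$ is an escape ray for $B_1$, with $a=-e_1/2$.

\item \emph{Theorem \ref{operators} fails in Hilbert space.} Regard the complex space $\ell^2$ as a real Hilbert space, put $(Mx)_n:=x_n/(n+1)$, and consider the monotone Lipschitz map
\[
F(x):=ix+\frac{x}{1+\|x\|}+Mx.
\]
Fix $y$ and split it into a finitely supported vector and a vector of norm at most $1/2$. With $m:=\langle Mx,x\rangle^{1/2}$, we get $\langle F(x),x-y\rangle\geq\|x\|/2+m^2-cm-c$, where $c$ depends only on $y$. This tends to $+\infty$ with $\|x\|$, so all variational inequalities are solvable by Proposition \ref{ucc}. On the other hand, $\langle F(x),ix\rangle=\|x\|^2$ gives $\|F(x)\|\geq\|x\|$. On the polygonal line through $e_1,2e_2,3e_3,\dots$ we have $\langle Mx,x\rangle\leq\|x\|$, hence $\langle F(x),x\rangle<2\|F(x)\|$. This line is an escape ray for $B_2$.
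\end{enumerate}
\end{remark}

\subsection{Generalized Nash equilibrium problems}

Consider $p\geq2$ players. Player $\nu$ has a non-empty, closed and convex strategy set $C_\nu\subset\R^{n_\nu}$, a cost $\theta_\nu:\R^n\to\R$ with $n=\sum_\nu n_\nu$, and a constraint map $K_\nu:C^{-\nu}\tos C_\nu$, where $C^{-\nu}:=\prod_{\mu\neq\nu}C_\mu$. Put $C:=\prod_\nu C_\nu$ and $K(x):=\prod_\nu K_\nu(x^{-\nu})$. Products carry the maximum of the norms of their factors. An \emph{equilibrium} is a point $x\in K(x)$ such that each $x^\nu$ minimises $\theta_\nu(\cdot,x^{-\nu})$ on $K_\nu(x^{-\nu})$.

We assume throughout that $\theta_\nu$ is continuous, and semi-strictly quasi-convex in $x^\nu$. Given anchors $A_\nu\subset C_\nu$, we put
\begin{align*}
P_\nu(x)&:=\{y\in\R^{n_\nu}:~\theta_\nu(y,x^{-\nu})<\theta_\nu(x)\},\\
D_\nu(x)&:=\{t(y-x^\nu):~y\in P_\nu(x),\ t>0\},\\
\Omega_\nu&:=\{x\in C:~x^\nu-a\in D_\nu(x)\mbox{ for some }a\in A_\nu\}.
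\end{align*}
Lemma \ref{cone} holds for each $D_\nu$, with the same proof.

\begin{definition}
An \emph{escape ray of the game} is a ray $\gamma$ in $C$ with $\gamma(0)\in\prod_\nu A_\nu$ such that, for all $t$ and $\nu$, we have $\gamma^\nu(t)\in A_\nu$ or $\gamma(t)\in\Omega_\nu$.
\end{definition}

In words, every player who is outside the anchor would gain by moving further out. The counterexample in Theorem \ref{main} cannot be used here, since $K$ must be a product and $K_\nu$ must not depend on $x^\nu$. Instead, each constraint will read the time along the ray from the strategies of the other players.

\begin{theorem}\label{game}
Let the costs and the anchors be as above.
\begin{enumerate}
\item If the game has no escape ray, then it has an equilibrium whenever each $K_\nu$ is lower semi-continuous with convex values meeting $A_\nu$, and $\fix(K)$ is closed.
\item Assume, for each $\nu$, that $\dim C_\nu\geq5$ and that $\theta_\nu(x)\to+\infty$ when $x\in C$, $\|x^\nu\|\to\infty$ and $x^{-\nu}$ stays bounded. If the game has an escape ray, then there are continuous maps $a_\nu:C^{-\nu}\to A_\nu$ and $b_\nu:C^{-\nu}\to C_\nu$ such that the game with constraints $K_\nu=[a_\nu,b_\nu]$ has no equilibrium.
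\end{enumerate}
\end{theorem}
\begin{proof}[Proof of assertion 1]
Suppose that there is no equilibrium. Then the open sets $U_\nu:=\{x\in C:~K_\nu(x^{-\nu})\cap P_\nu(x)\neq\emptyset\}$ cover the closed set $\fix(K)$. Choose continuous functions $\varphi_\nu:C\to[0,1]$ with $\supp\varphi_\nu\subset U_\nu$ and $\max_\nu\varphi_\nu=1$ on $\fix(K)$. By Lemma \ref{selection}, the map $x\mapsto K_\nu(x^{-\nu})$ has continuous selections $s^\nu$ and $u^\nu$ such that $s^\nu(C)\subset A_\nu$ and $u^\nu(x)\in P_\nu(x)$ on $\supp\varphi_\nu$. Put $w^\nu:=(1-\varphi_\nu)s^\nu+\varphi_\nu u^\nu$, $s:=(s^\nu)_\nu$ and $w:=(w^\nu)_\nu$. A fixed point $x$ of $w$ would lie in $\fix(K)$ and satisfy $x^\nu=u^\nu(x)\in P_\nu(x)$ for some $\nu$. So $\fix(w)=\emptyset$.

Let $x\in[s(x),w(x)]$ and fix $\nu$. Then $x^\nu=(1-t)s^\nu(x)+tu^\nu(x)$ with $0\leq t\leq\varphi_\nu(x)$. If $t=0$, then $x^\nu\in A_\nu$. Otherwise $u^\nu(x)\in P_\nu(x)$, so $t<1$ and $x^\nu-s^\nu(x)\in D_\nu(x)$. Hence $x$ lies in the open set $\bigcap_\nu(\Omega_\nu\cup\{x\in C:~x^\nu\in A_\nu\})$. Proposition \ref{continuation} now gives an escape ray.
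\end{proof}

\begin{proof}[Proof of assertion 2]
Let $\gamma$ be an escape ray.

\medskip\noindent
\emph{Step 1: general position.} By partitions of unity on $\R_+$, there are continuous functions $\lambda_\nu:\R_+\to[0,1]$, vanishing near $0$, and continuous maps $\alpha^\nu:\R_+\to A_\nu$ such that
\begin{align}\label{modes}
\gamma^\nu(t)\in A_\nu\mbox{ on }\supp(1-\lambda_\nu),\qquad
\gamma^\nu(t)-\alpha^\nu(t)\in D_\nu(\gamma(t))\mbox{ on }\supp\lambda_\nu.
\end{align}
By openness and by compactness of bounded time intervals, these properties persist if $\gamma^\nu(t)$ and $\alpha^\nu(t)$ are moved within $C_\nu$ by less than a suitable positive non-increasing function of $t$. We may thus assume that all the maps $\gamma^\nu$ and $\alpha^\nu$ are piecewise affine, with common nodes $0=r_0<r_1<\cdots$ tending to infinity. A finite union of affine subspaces of dimension at most four is nowhere dense in $C_\nu$. Perturbing the vertices one after another, we may therefore also assume that, for each $\nu$, any six of the points $\gamma^\nu(r_k)$, $\alpha^\nu(r_k)$, $k\geq0$, are affinely independent.

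An identity $\gamma^\nu(s)=(1-c)\alpha^\nu(t)+c\gamma^\nu(t)$ involves at most six of these points. Comparing barycentric coordinates gives $c=1$ and $s=t$. Hence
\begin{align}\label{nocross}
\gamma^\nu(s)\in[\alpha^\nu(t),\gamma^\nu(t)]~\Rightarrow~s=t.
\end{align}
By \eqref{modes}, $\gamma$ is still an escape ray. Furthermore,
\begin{align}\label{proper}
\|\gamma^{-\nu}(t)\|\to\infty\mbox{ as }t\to\infty,\mbox{ for each }\nu.
\end{align}
Indeed, if $x^\nu-a\in D_\nu(x)$ with $a\in A_\nu$, then $\theta_\nu(x)\leq\theta_\nu(a,x^{-\nu})$ by quasi-convexity. By the growth assumption, $\gamma^\nu$ is then bounded on every set of times on which $\gamma^{-\nu}$ is bounded, and such a set of times must be bounded.

\medskip\noindent
\emph{Step 2: the segments.} Define
\[
L_\nu(t):=\bigl[(1-\lambda_\nu(t))\gamma^\nu(t)+\lambda_\nu(t)\alpha^\nu(t),\ \gamma^\nu(t)\bigr]\subset[\alpha^\nu(t),\gamma^\nu(t)].
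\]
The first end point of $L_\nu(t)$ lies in $A_\nu$. There is a non-increasing function $\varepsilon:\R_+\to\,]0,1]$ such that $x^\nu-\alpha^\nu(t)\in D_\nu(x)$ whenever $t\in\supp\lambda_\nu$, $x\in C$ and $\|x-\gamma(t)\|<2\varepsilon(t)$. For $x\in C$, it follows that
\begin{align}\label{endpoint}
\left.\begin{array}{l}\|x-\gamma(t)\|<2\varepsilon(t),\\ x^\nu\mbox{ minimises }\theta_\nu(\cdot,x^{-\nu})\mbox{ on }L_\nu(t)\end{array}\right\}~\Rightarrow~x^\nu=\gamma^\nu(t).
\end{align}
Indeed, $L_\nu(t)$ is a single point if $\lambda_\nu(t)=0$. Otherwise $\gamma^\nu(t)-x^\nu$, if not zero, is a positive multiple of the improving direction $x^\nu-\alpha^\nu(t)$.

An increasing change of the time variable preserves \eqref{modes}--\eqref{endpoint}, and the piecewise affine structure is no longer needed. Since $\gamma$ is uniformly continuous on bounded intervals, we may slow time down so that
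\begin{align}\label{slow}
\lambda_\nu=0\mbox{ on }[0,2],\qquad\|\gamma(s)-\gamma(t)\|<\varepsilon(t)\mbox{ whenever }|s-t|\leq3.
\end{align}
By \eqref{nocross} and compactness, there is a continuous function $\delta$ on $\R_+$ with $0<\delta(m)\leq\varepsilon(m+3)$ such that, for each $\nu$,
\begin{align}\label{reading}
s,t\leq m+3\mbox{ and }\dist(\gamma^\nu(s),L_\nu(t))<\delta(m)~\Rightarrow~|s-t|<1.
\end{align}

\medskip\noindent
\emph{Step 3: the constraints.} Let $\Delta_\nu$ be the set of vectors $\mathbf s=(s_\mu)_{\mu\neq\nu}\in\R_+^{p-1}$ whose coordinates differ from one another by at most $2$. Write $m(\mathbf s):=\min_\mu s_\mu$ and $\gamma[\mathbf s]:=(\gamma^\mu(s_\mu))_{\mu\neq\nu}$. For $z\in C^{-\nu}$, put
\[
\tau_\nu(z):=\sup_{\mathbf s\in\Delta_\nu}\,(m(\mathbf s)+1)\left(1-\frac{\|z-\gamma[\mathbf s]\|}{\delta(m(\mathbf s))}\right)_+,
\qquad K_\nu(z):=L_\nu(\tau_\nu(z)).
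\]
By \eqref{proper} and \eqref{slow}, $\|\gamma[\mathbf s]\|\to\infty$ as $m(\mathbf s)\to\infty$. So, for $z$ in a bounded set, the supremum can be restricted to a fixed compact subset of $\Delta_\nu$. It is therefore attained, and $\tau_\nu$ is continuous. Thus $K_\nu$ has the required form.

\medskip\noindent
\emph{Step 4: there is no equilibrium.} Suppose that $x$ is one, and put $t_\nu:=\tau_\nu(x^{-\nu})$ and $t^*:=\max_\nu t_\nu$. We claim that
\begin{align}\label{claim}
t_\nu\geq t^*-2\mbox{ and }x^\nu=\gamma^\nu(t_\nu)\mbox{ for all }\nu.
\end{align}
If $t^*\leq2$, this follows from \eqref{slow}, since each $L_\nu(t_\nu)$ is a point. Assume that $t^*>2$.

Consider any player $\nu$ with $t_\nu>t^*-2$. Let $\mathbf s\in\Delta_\nu$ attain the supremum defining $t_\nu$, and put $m:=m(\mathbf s)$. Then $m\geq t_\nu-1$, so $t^*\leq m+3$. Since $t_\nu>0$, for all $\mu\neq\nu$ we have
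\begin{align}\label{near}
\|x^\mu-\gamma^\mu(s_\mu)\|<\delta(m)\leq\varepsilon(t^*),\qquad|s_\mu-t_\mu|<1.
\end{align}
The second inequality comes from \eqref{reading}, because $x^\mu\in L_\mu(t_\mu)$ and $s_\mu,t_\mu\leq m+3$. In particular $t_\mu>m-1\geq t_\nu-2$.

Applying this to a player with $t_\nu=t^*$, we see that $t_\mu>t^*-2$ for all $\mu$. The argument therefore applies to every player. As $p\geq2$, each $\mu$ has a time $s_\mu$ with $\|x^\mu-\gamma^\mu(s_\mu)\|<\varepsilon(t^*)$ and $|s_\mu-t_\mu|<1$, by \eqref{near}. For all $\mu$ and $\nu$ we then have $|s_\mu-t_\nu|<3$, and \eqref{slow} gives
\[
\|x-\gamma(t_\nu)\|<\varepsilon(t^*)+\varepsilon(t_\nu)\leq2\varepsilon(t_\nu).
\]
Now \eqref{endpoint} proves \eqref{claim}.

Finally, let $\nu$ be a player with the smallest $t_\nu$. By \eqref{claim}, the vector $\mathbf s:=(t_\mu)_{\mu\neq\nu}$ belongs to $\Delta_\nu$ and $x^{-\nu}=\gamma[\mathbf s]$. Hence $t_\nu\geq m(\mathbf s)+1\geq t_\nu+1$, a contradiction.
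\end{proof}

Compared with case A1 of \cite[Theorem 4.2]{CHS}, assertion 1 allows non-convex costs and imposes no condition on any particular sphere. The dimension hypothesis in assertion 2 can always be met by adding variables that do not affect the costs. Indeed, replacing $C_\nu$ and $A_\nu$ by their products with $[0,1]^5$ does not change whether an escape ray exists. So, in every dimension and under the growth assumption, the absence of escape rays is equivalent to solvability of the enlarged game for all the constraints in assertion 1.

\begin{remark}
We do not know the smallest dimension for which assertion 2 holds, but it is false without any restriction. Let player 1 choose $(u,v)\in\R_+\times[0,1]$ and let player 2 choose $z\in\R_+$, with anchors $\{u<1\}$ and $\{z<1\}$. Let $\Lambda$ be the polygonal line that goes from $(0,0)$ to $(10,0)$, then to $(5,1)$, and then to infinity along $v=1$. Put
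\[
h(u,v):=u+1-100\dist((u,v),\Lambda),\qquad\theta_1:=(u-z)^2,\qquad\theta_2:=(z-h(u,v))^2.
\]
The growth assumption holds, and following $\Lambda$ with $z=u+1/2$ gives an escape ray.

Suppose that some continuous anchored constraints with compact convex values admit no equilibrium. By Berge's theorem, the best response map $W$ of player 1 is upper semi-continuous with compact convex values, so its graph over any interval is connected. The best response $w$ of player 2 is a continuous function. The function $w(u,v)-z$ does not vanish on the graph of $W$ and is non-negative at $z=0$, so it is positive there. Anchoring gives $u\leq\max\{1,z\}$ on $W(z)$ and $w\leq\max\{1,h\}$. Hence, for $z\geq1$ and $(u,v)\in W(z)$, we have $u\leq z<h(u,v)$. This means that $z-1<u\leq z$ and that $(u,v)$ is within $1/100$ of $\Lambda$. Connectedness over $[1,8]$ forces $v<1/100$ on $W(8)$, while connectedness over $[8,+\infty[$ forces $v>99/100$ on $W(8)$. So all such games have an equilibrium.
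\end{remark}

\end{document}
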